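# Expert Expansion with Inheritance Always Stops in Dimension Three but Need Not Stop in Dimension Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic Mixture-of-Experts (MoE) model adds an expert whenever no frozen expert fits the current task, and initializes it from a frozen parent. Finitely many experts can cover any bounded family of linear regression tasks. We ask whether the expansion procedure itself ever stops, and find a threshold in the feature dimension. In dimension at most three, it stops for every stream with bounded ground truths and every way of choosing parents. In dimension four and above, two ground truths can make it expand forever, even when every expert inherits from the best-fitting parent. If the ground truths lie in a ball of radius $\rho$, endless expansion is possible for every error threshold $\epsilon<2\rho$ and for none with $\epsilon\ge2\rho$. Dimension three is critical: there, best-fit inheritance on two ground truths creates $\exp(\Theta(\rho/\epsilon))$ experts in the worst case. Shrinking the inherited parameters by any fixed factor restores an $\mathcal O(\epsilon^{-d})$ bound in every dimension $d$.

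## 1 Introduction

Continual learning (CL) requires a model to absorb new tasks without losing old ones. Dynamic MoE models do this by freezing trained experts and adding new ones on demand. They trade forgetting for memory, so their usefulness depends on how far the pool grows.

Anonymous (2027) studies this design for linear regression through three operations: expansion, freezing and inheritance. Proposition 5.1 of that work uses compactness to show that finitely many experts suffice for an infinite stream. This shows that a finite cover exists. It does not say whether the three operations stop after finitely many expansions.

A short argument suggests that they must. Each new expert lies at distance at least $\epsilon$ from all older ones, and a bounded region holds only finitely many such points. With inheritance, however, the experts need not stay in a bounded region. A child keeps its parent's error in every direction that its own data do not see, and these errors can accumulate. Expansion is therefore a race: a lineage drifts outward, while its frozen ancestors use up the tasks that could still trigger an expansion.

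We determine the outcome of this race. Our contributions are:

- **Termination.** In dimension $d\le3$, expansion stops under every parent rule. In any dimension, it stops if $\epsilon\ge2\rho$ or if inherited parameters are shrunk.
- **Endless expansion.** For every $d\ge4$, every sample size $2\le s<d$ and every $\epsilon<2\rho$, two ground truths can generate infinitely many experts.
- **The critical rate.** For $d=3$, we bound the pool under best-fit inheritance from both sides. For two ground truths, the bounds match up to the constant in the exponent.

## 2 Related Work

**Continual linear regression and MoE.** Evron et al. (2022) analyze sequential regression as a product of projections, and Lin et al. (2023) treat tasks with different ground truths. Li et al. (2025) add a fixed pool of experts and a gate. The closest work is Anonymous (2027), from which we take the expansion procedure and the error measure. We know of no earlier termination or non-termination theorem for this procedure.

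**Growth by a novelty test.** Allocating a unit when existing ones fail goes back at least to Platt (1991), and Rao et al. (2019) use it in CL. Engel et al. (2004) show by a packing argument that a kernel dictionary grown in this way stays finite. Proposition 4.2 uses the same standard argument. It requires a bounded pool, so it does not apply to our other results. Shrinking a warm start was proposed by Ash & Adams (2020) to improve generalization.

**Products of projections.** Iterated projections onto finitely many affine subspaces of $\mathbb R^d$ stay bounded (Aharoni et al., 1984; Meshulam, 1996). Bárány et al. (1991) and Bauschke & Tung (2025; 2026) study related boundedness questions. With infinitely many subspaces, escape is easy even in the plane. Our problem has an additional constraint: each subspace must stay away from all earlier iterates. This resembles the point–line separation studied by Cohen et al. (2025), and it produces the threshold between dimensions three and four.

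## 3 Problem Setting and Framework Design

Vectors carry the Euclidean norm and matrices the spectral norm. The letters $c,C$ denote positive absolute constants that may change between uses. A subscript indicates dependence on a parameter.

### 3.1 CL with Linear Regression Tasks

**Tasks.** Task $t$ consists of a nonzero matrix $X_t\in\mathbb R^{d\times s}$ and targets $y_t=X_t^\top w_t$. Its solution set is $A_t=\{f:X_t^\top f=y_t\}$. We make no distributional assumption.

**Ground truths.** All $w_t$ lie in a closed ball with center $o$ and radius $\rho>0$. Let $K$ be the least number of clusters of diameter at most $\epsilon/2$ into which they can be divided. We always have $K\le(1+8\rho/\epsilon)^d$, even for infinitely many ground truths.

**Error.** As in Eq. (9) of Anonymous (2027), the error of an expert $f\in\mathbb R^d$ is

$$\mathcal G_t(f)=\frac{\|X_t^\top f-y_t\|}{\|X_t\|}\le\operatorname{dist}(f,A_t).$$

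Equality holds when $X_t$ has orthonormal columns.

### 3.2 Dynamic Expansion

The pool starts with one frozen expert $f_0$. Write $R_0=\|f_0-o\|$ and $q=1+R_0^2/\rho^2$. Each task is processed as follows.

1. **Expansion.** The task *triggers* if $\mathcal G_t(f)\ge\epsilon$ for every expert $f$. Otherwise the pool is unchanged.
2. **Inheritance.** On a trigger, a parent is selected. The child is the interpolant closest to the parent, that is, the parent's orthogonal projection onto $A_t$.
3. **Freezing.** The child joins the pool and is never changed.

Let $N\le\infty$ be the total number of expansions.

**Parent rules.** The termination results allow any rule unless stated otherwise. The lower bounds hold simultaneously for three rules:

- *Best-fit* selects an expert with the smallest error on the current task.
- *Newest* selects the most recently created expert.
- *Linear gate* selects an expert maximizing $\langle\theta,\xi_t\rangle$, where $\theta$ is its gate vector and $\xi_t$ is the sum of the columns of $X_t$. A child's gate vector is its parent's plus any positive multiple of $\xi_t$.

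**Mean squared error.** Anonymous (2027) states the trigger in terms of mean squared error. For columns of norm at most one, our upper bounds hold for that trigger at threshold $\epsilon^2$, since it also forces $\operatorname{dist}(f,A_t)\ge\epsilon$. Our lower bounds use orthonormal columns, so they hold for it at threshold $\epsilon^2/s$.

## 4 Analysis of Termination

We first bound how fast a lineage can drift (Section 4.1). We then show that in low dimension the triggering tasks run out before it can escape (Section 4.2).

### 4.1 Inheritance Lets Experts Drift

**Lemma 4.1 (Drift).** *Let $f^+$ be the projection of $f$ onto $A_t$, and let $\ell=\|f^+-f\|$. Then*

$$\|f^+-o\|^2-\|f-o\|^2=2\langle w_t-o,f^+-f\rangle-\ell^2\le\ell(2\rho-\ell)\le\rho^2.\tag{1}$$

Thus the $n$-th new expert lies within $\sqrt{R_0^2+n\rho^2}$ of $o$, and only updates shorter than $2\rho$ can move outward. This gives two ways to keep the pool bounded.

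**Proposition 4.2.** *The following hold for every dimension and every parent rule.*

*(1) If $\epsilon\ge2\rho$, then $N\le(1+2R_0/\epsilon)^d$.*

*(2) Let $o=f_0=0$ and $0\le\lambda<1$. If each child is initialized at $\lambda$ times its parent, then*

$$N\le\left(1+\frac{2\rho}{\epsilon\sqrt{1-\lambda^2}}\right)^d.$$

Appendix A contains both proofs. The case $\lambda=0$ is training from scratch, so the much larger pools of Section 5 are caused by inheritance.

### 4.2 Expansion Stops in Dimension at Most Three

**Proposition 4.3.** *Let $\epsilon<2\rho$.*

*(1) If $d\le2$, every parent rule satisfies $N\le C(KR_0/\epsilon+K^2\rho^2/\epsilon^2)$.*

*(2) If $d=3$, every parent rule satisfies $N\le q\exp(CK\rho^2/\epsilon^2)$.*

*(3) If $d=3$ and every $X_t$ has orthonormal columns, best-fit satisfies $N\le q\exp(CK\rho/\epsilon)$.*

Appendix B contains the proof. An expert at distance $R$ fits all tasks from its cluster whose orientation is within about $\epsilon/R$ of the task that created it. By Lemma 4.1, the $n$-th expert therefore removes a ball of orientations whose radius is at least of order $n^{-1/2}$. For $d=3$, orientations form a surface, and the removed areas sum like $\sum 1/n$. This series diverges, so expansion must stop, though possibly only after exponentially many steps.

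## 5 Analysis of Runaway Expansion

For $d=4$, the corresponding series converges. We now show that a stream can exploit the remaining room, and that the exponential delay for $d=3$ really occurs.

### 5.1 Two Ground Truths Suffice

Fix $\kappa\in(0,1)$. Let $w_+,w_-$ be at distance $2\rho$, with midpoint $o$. Assume that $f_0$ is equidistant from them and that

$$0<\epsilon\le2\kappa\rho,\qquad R_0\ge C_\kappa\rho,\tag{2}$$

where $C_\kappa$ is sufficiently large. For example, take $f_0=0$, any two distinct unit vectors that are sufficiently close, and any $\epsilon$ up to $\kappa$ times their distance.

**Proposition 5.1.** *Let $d\ge4$ and $2\le s<d$. Under (2), there is an infinite stream with orthonormal columns and ground truths in $\{w_+,w_-\}$ on which every task triggers, for each of the three parent rules. The experts satisfy $\|f_t-o\|=\Theta(\sqrt t)$ as $t\to\infty$.*

**Proposition 5.2.** *Let $d=3$ and $s=2$. Under (2), there is a stream with orthonormal columns and ground truths in $\{w_+,w_-\}$ on which each of the three rules has*

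$$N\ge c_\kappa\,q\exp(c_\kappa\rho/\epsilon).$$

Appendices C–E contain the proofs. Since $\kappa$ can be arbitrarily close to one, the condition $\epsilon\ge2\rho$ in Proposition 4.2(1) is sharp. Proposition 5.2 matches Proposition 4.3(3) for $K=2$.

The construction is a ratchet. The lineage swings up along a circle around $w_+$ and back down along a circle around $w_-$. Both swings carry it away from $o$. Between swings it moves sideways into a fresh half-plane bounded by the line through $w_+$ and $w_-$. We call the direction of this half-plane its *address*.

The $j$-th address must be separated from later ones by about $\epsilon/(\rho j)$. For $d=3$, addresses lie on a circle, which fills up at the harmonic rate. For $d=4$, they lie on a two-dimensional sphere, where a spiral has room for all of them.

### 5.2 Consequences for Generalization and Random Streams

In Proposition 5.1, the two experts $w_+$ and $w_-$ would fit the whole stream. The procedure instead creates infinitely many. Each fits its own task exactly and never forgets it, yet its parameter error $\|f_t-w_t\|^2$ grows linearly in $t$. Neither training error nor forgetting detects this failure.

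Independent sampling alone does not prevent it either.

**Corollary 5.3.** *In the setting of Proposition 5.1, for every $\delta\in(0,1)$ there is a task distribution whose i.i.d. stream has $N=\infty$ with probability at least $1-\delta$.*

Appendix F contains the proof.

## 6 Conclusion

A finite cover of the tasks does not guarantee that a dynamic MoE stops growing. With full inheritance, an arbitrary parent rule and $\epsilon<2\rho$, termination is guaranteed exactly in dimensions at most three. Any fixed shrinkage of the inherited parameters restores it in every dimension.

**Limitations.** Our lower bounds use designed features. They do not establish endless expansion for the signal-plus-Gaussian features of Anonymous (2027), or for a gate trained with that paper's locality and load-balancing losses. We also freeze each expert as soon as it fits its first task. Termination for single-sample tasks ($s=1$) in dimension $d\ge4$ remains open, as does the exact exponent for arbitrary parent rules when $d=3$.

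## A Proofs of Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* Since $w_t\in A_t$, Pythagoras gives $\|f-w_t\|^2=\|f^+-w_t\|^2+\ell^2$. Expanding both sides around $o$ gives the identity in (1). The inequalities follow from $\|w_t-o\|\le\rho$. ∎

*Proof of Proposition 4.2.* A child lies in $A_t$, while all older experts are at distance at least $\epsilon$ from $A_t$. Hence the pool is $\epsilon$-separated. By comparing volumes, a ball of radius $R$ holds at most $(1+2R/\epsilon)^d$ such points.

In part (1), every update has $\ell\ge2\rho$, so (1) keeps the pool within distance $R_0$ of $o$. In part (2), applying (1) to $\lambda f$ gives $\|f^+\|^2\le\lambda^2\|f\|^2+\rho^2$. By induction, every expert has squared norm at most $\rho^2/(1-\lambda^2)$. ∎

## B Proof of Proposition 4.3

Translate so that $o=0$, and discard tasks that do not trigger. Task $n$ then creates $f_n$. It suffices to bound every finite initial segment, whose length we again call $N$. If $d=1$, then $f_n=w_n$, so each cluster triggers at most once and $N\le K$. Assume from now on that $d\in\{2,3\}$.

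**Lemma B.1 (Packing).** *Let $\epsilon\le L\le2\rho$. Let $I$ be a set of indices such that $\operatorname{dist}(f_i,A_n)\ge L$ whenever $i<n$ lie in $I$. If $S_n$ is nondecreasing and $S_n\ge\max\{\|f_n\|^2,\rho^2\}$, then*

$$\sum_{n\in I}\left(L/\sqrt{S_n}\right)^{d-1}\le CK.$$

*Proof.* Split $I$ into at most $dK$ groups according to the cluster of $w_n$ and the rank of $X_n$. Let $Q_n$ be the orthogonal projector onto the column space of $X_n$. Note that $Q_i(f_i-w_i)=0$. For $i<n$ in one group,

$$L\le\|Q_n(f_i-w_n)\|\le\|(Q_n-Q_i)(f_i-w_i)\|+\|w_i-w_n\|\le2\sqrt{S_i}\,\|Q_n-Q_i\|+L/2.$$

Put $\delta_n=L/(8\sqrt{S_n})\le1/4$. Then $\|Q_n-Q_i\|\ge2\delta_i\ge\delta_i+\delta_n$.

A group of rank $d$ therefore has at most one member. Every other group has rank $1$ or $d-1$, so its projectors are determined by lines: their ranges or their kernels. The norm $\|Q_n-Q_i\|$ is the sine of the angle between these lines. Hence the open balls of angular radius $\delta_n$ around the lines are disjoint in the projective space $\mathbb{RP}^{d-1}$. Each has normalized measure at least $c\delta_n^{d-1}$. Summing over the groups proves the lemma. ∎

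*Parts (1) and (2).* By Lemma 4.1, we may take $L=\epsilon$ and $S_n=R_0^2+n\rho^2$. For $d=2$, this gives $N\epsilon\le CK(R_0+\rho\sqrt N)$, which implies part (1). For $d=3$, it gives

$$\ln(1+N/q)\le\sum_{n=1}^N\frac1{q-1+n}\le\frac{CK\rho^2}{\epsilon^2}.$$

*Part (3).* Let $\ell_n\ge\epsilon$ be the length of update $n$. Under best-fit with orthonormal columns, every older expert is at distance at least $\ell_n$ from $A_n$. Define

$$g_n=\max\{0,\ell_n(2\rho-\ell_n)\},\qquad S_0=q\rho^2,\qquad S_n=S_{n-1}+g_n.$$

Lemma 4.1 gives $\|f_n\|^2\le S_n$. Also $S_n\le2S_{n-1}$, because $g_n\le\rho^2$.

For each $L=2^k\epsilon<2\rho$ with $k\ge0$, apply Lemma B.1 to $I_L=\{n:L\le\ell_n<2L\}$. On this set $g_n\le4\rho L$, so $\sum_{n\in I_L}g_n/S_n\le CK\rho/L$. These sets contain every $n$ with $g_n>0$. Summing over $k$ yields

$$\ln\frac{S_N}{S_0}\le\sum_n\frac{g_n}{S_{n-1}}\le2\sum_n\frac{g_n}{S_n}\le\frac{CK\rho}{\epsilon}.$$

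Applying Lemma B.1 to all indices with $L=\epsilon$ gives

$$N\le CKS_N/\epsilon^2\le CK(\rho/\epsilon)^2\,q\exp(CK\rho/\epsilon).$$

Since $\rho/\epsilon>1/2$, the prefactor $CK(\rho/\epsilon)^2$ can be absorbed into the exponential. ∎

## C The Common Construction

Translate and rescale so that $o=0$, $\rho=1$ and $w_\pm=\pm e$ for a unit vector $e$. Thus $\epsilon\le2\kappa$. The first lemma shows that a projection step can follow a prescribed curve of directions.

**Lemma C.1 (One step).** *Let $0<\zeta\le1/100$ and $R\ge1/\zeta$. Let $u$ be a unit-speed $C^1$ curve on the unit sphere with $\|\dot u(z)-\dot u(\sigma)\|\le\zeta$ for $z\in[\sigma,\sigma+2\epsilon/R]$. Put $f=Ru(\sigma)$, and choose $w\in\{\pm e\}$ with $\langle w,\dot u(\sigma)\rangle\ge0$.*

*Then there are $\Delta\in[\epsilon/(2R),2\epsilon/R]$ and $R^+>0$ such that $f^+=R^+u(\sigma+\Delta)$ and $x=(f^+-f)/\epsilon$ satisfy*

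$$\|x\|=1,\qquad x\perp f^+-w,\qquad\|x-\dot u(\sigma)\|\le20\zeta,$$

$$R^+-R=\big(|\langle e,\dot u(\sigma)\rangle|-\epsilon/2+\mathcal O(\zeta)\big)\Delta,\tag{3}$$

*with an absolute implied constant.*

*Proof.* The sphere with center $w$ and squared radius $\|f-w\|^2-\epsilon^2$ encloses the origin. The ray through $u(z)$ therefore meets it in a unique point $g(z)=r(z)u(z)$, which is continuous in $z$. The equation of the sphere reads

$$r^2-R^2=2\langle w,g-f\rangle-\epsilon^2.\tag{4}$$

Hence $|r-R|\le2\zeta(\|g-f\|+\epsilon)$. On the given interval, we also have $\|g-f\|\le2\epsilon+|r-R|$. Together these give $\|g-f\|\le3\epsilon$ and $|r-R|\le8\zeta\epsilon$. Since $g-f=R(u(z)-u(\sigma))+(r-R)u(z)$, it follows that

$$\|g(z)-f-R(z-\sigma)\dot u(\sigma)\|\le10\zeta\epsilon.\tag{5}$$

Thus $\|g-f\|$ is below $\epsilon$ at the left endpoint and above $\epsilon$ at the right one. Choose $z=\sigma+\Delta$ where it equals $\epsilon$, and set $f^+=g(z)$.

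By (5), $|R\Delta-\epsilon|\le10\zeta\epsilon$ and $\|x-\dot u(\sigma)\|\le20\zeta$. Orthogonality follows from $\|f-w\|^2=\|f^+-w\|^2+\|f^+-f\|^2$. Dividing (4) by $R^++R=2R(1+\mathcal O(\zeta))$ gives (3). ∎

**Address systems.** An address system with parameter $\Lambda$ consists of:

- integers $J<J^*$ with $J\ge\Lambda$, where $J^*=\infty$ is allowed;
- numbers $\tau_j>0$ for $J\le j\le J^*$, with partial sums $T_j=\sum_{k=J}^j\tau_k$;
- a unit-speed $C^2$ curve $b(a)$, $0\le a\le T_{J^*}$, on the unit sphere of $e^\perp$, with $\|b''\|\le2$;
- unit vectors $\nu(a)$ orthogonal to both $e$ and $b(a)$.

We require three properties.

**(A1)** $\tau_j/2\le\tau_{j+1}\le\tau_j$ and $\Lambda\epsilon/j\le\tau_j\le1/\Lambda$.

**(A2)** $|\langle b(a_1),\nu(a_2)\rangle|\ge\Lambda\epsilon/j$ whenever $a_1\le T_j$ and $a_2\ge a_1+\tau_j/200$.

**(A3)** $\langle\nu(a_1),\nu(a_2)\rangle>0$ for all $a_1,a_2$.

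**Lemma C.2 (From addresses to streams).** *There is $\Lambda=\Lambda(\kappa)$ with the following property. Given an address system with this parameter, let $f_0=R_0b(0)$ with $R_0\ge J$, and let $2\le s<d$. Then there is a stream with orthonormal columns and ground truths $\pm e$ on which every task triggers under all three parent rules.*

*If $J^*=\infty$, the stream is infinite and $\|f_t\|=\Theta(\sqrt t)$. Otherwise it has at least $c_\kappa\sum_{j=J}^{J^*-1}j$ tasks.*

*Proof.* Set $\gamma=(1-\kappa)/4$. Choose $\eta\in(0,1/50]$ with $\cos\eta\ge\kappa+2\gamma$, and put

$$\beta=\gamma\eta/2,\qquad\zeta=22/(\beta\Lambda).$$

Throughout, $\Lambda$ is sufficiently large in terms of $\kappa$ alone.

**Step 1: the curve of directions.** Divide the parameter axis, starting at $0$, into blocks numbered $J,\dots,J^*$. Block $j$ consists of a *sweep* of length $\eta$ followed by a *turn* of length $\tau_j$.

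Define a continuous heading $\psi$. It equals $0$ and $\pi$ on alternate sweeps, starting with $0$. On each turn it moves linearly from one value to the other. With $h(0)=a(0)=0$, let

$$\dot h=\cos\psi,\qquad\dot a=\frac{\sin\psi}{\cos h},\qquad u=(\sin h)e+(\cos h)b(a).$$

The integral of $\cos\psi$ over a turn is zero. Hence $h\in[0,\eta]$ on sweeps, and $|h|\le1/10$ everywhere. The address $a$ is nondecreasing and constant on sweeps. On turn $j$ it increases by at most $2\tau_j/(\pi\cos0.1)\le\tau_j$. In particular, $a\le T_j$ on block $j$.

With $m=(\cos h)e-(\sin h)b(a)$, we have $\dot u=(\cos\psi)m+(\sin\psi)b'(a)$, so $u$ has unit speed. Moreover, $\dot m=-(\cos\psi)u-(\tan h\sin\psi)b'(a)$ has norm at most one. Therefore, almost everywhere,

$$\|\ddot u\|\le|\dot\psi|+4.\tag{6}$$

**Step 2: the lineage moves outward.** Starting at $\sigma_0=0$, we apply Lemma C.1 repeatedly. This produces points $f_t=R_tu(\sigma_t)$, ground truths $w_t$, and unit vectors $x_t=(f_t-f_{t-1})/\epsilon$. We stop on entering block $J^*$, if it exists. We show by induction that the lemma always applies and that

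$$R_t\ge\beta j\quad\text{when }\sigma_t\text{ lies in block }j.\tag{7}$$

This holds for $t=0$. Given (7), we have $R_t\ge\beta\Lambda\ge1/\zeta$. By (A1),

$$2\epsilon/R_t\le2\tau_j/(\beta\Lambda)\le\tau_j\le\eta.$$

So the interval in Lemma C.1 lies in blocks $j$ and $j+1$, where (6) gives $\|\ddot u\|\le11/\tau_j$. Thus $\dot u$ varies by at most $\zeta$ on the interval, and the lemma applies.

On a sweep, $|\langle e,\dot u\rangle|\ge\cos\eta\ge\kappa+2\gamma$. By (3), a step starting on a sweep increases the radius by at least $\gamma\Delta$. A step starting on a turn decreases it by at most $2\Delta$. The steps starting on any one turn have total $\Delta$ at most $2/\Lambda$.

If $\sigma_{t+1}$ lies in block $k$, then $\sigma_{t+1}\ge\eta(k-J)$. Summing over all steps so far, and using $6/\Lambda\le\beta$, gives

$$R_{t+1}\ge J+\gamma\eta(k-J)-\frac{6(k-J+1)}{\Lambda}\ge\beta k.$$

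This proves (7).

**Step 3: separation from all ancestors.** Put $\nu_t=\nu(a(\sigma_t))$ and define

$$H_t=\{f:\langle f-f_t,x_t\rangle=0\},\qquad H_t'=\nu_t^\perp.$$

Both hyperplanes contain $f_t$ and $w_t$. We claim that every $f_i$ with $i\le t-2$ is at distance at least $3\epsilon/2$ from one of them. Let $\sigma_i$ lie in block $j$, and write $I=[\sigma_i,\sigma_t]$.

*Case 1: $I$ covers at least a tenth of turn $j$ or of turn $j+1$.* Over a subinterval of $[0,\pi]$ of length $\pi/10$, the integral of the sine is at least $1-\cos(\pi/10)$. Hence

$$a(\sigma_t)-a(\sigma_i)\ge\frac{\tau_j}{2}\cdot\frac{1-\cos(\pi/10)}{\pi}\ge\frac{\tau_j}{200}.$$

By (A2) and (7),

$$\operatorname{dist}(f_i,H_t')=R_i\cos h(\sigma_i)\,|\langle b(a(\sigma_i)),\nu_t\rangle|\ge\beta\Lambda\epsilon/2\ge2\epsilon.$$

*Case 2: otherwise.* Then $I$ lies in blocks $j$ and $j+1$, and $\psi$ has total variation at most $\pi/5$ on $I$. For $i<k\le t$, inequality (6) and Lemma C.1 give

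$$\|x_k-x_t\|\le\pi/5+4(2\eta+2/\Lambda)+40\zeta\le1.$$

So $\langle x_k,x_t\rangle\ge1/2$, and

$$\operatorname{dist}(f_i,H_t)=\epsilon\sum_{k=i+1}^t\langle x_k,x_t\rangle\ge3\epsilon/2.$$

**Step 4: the tasks.** The intersection $H_t\cap H_t'$ has dimension at least $d-2\ge d-s\ge1$. Choose inside it an affine subspace $A_t$ of dimension $d-s$ containing $f_t$ and $w_t$.

The vector $\nu_t$ is normal to $A_t$. We can therefore choose an orthonormal basis of the normal space whose sum is $\xi_t=\sqrt s\,\nu_t$. Use this basis as the columns of $X_t$, with ground truth $w_t$.

Since $f_t\in A_t\subseteq H_t$, the projection of $f_{t-1}$ onto $A_t$ is $f_t$, at distance exactly $\epsilon$. By Step 3, all older experts are at distance at least $3\epsilon/2$. So task $t$ triggers, and $f_{t-1}$ is both the newest expert and the unique best-fitting one.

For the linear gate, suppose inductively that each earlier $f_i$ had parent $f_{i-1}$. Then $\theta_i-\theta_{i-1}$ is a positive multiple of $\nu_i$. By (A3), the scores $\langle\theta_i,\xi_t\rangle$ strictly increase with $i$, so the gate also selects $f_{t-1}$. All three rules thus create exactly the constructed lineage.

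**Step 5: counting.** Lemma 4.1 gives $R_t^2\le R_0^2+t$. Consequently,

$$\sigma_t\ge\sum_{k<t}\frac{\epsilon}{2\sqrt{R_0^2+k}}\ge\epsilon\left(\sqrt{R_0^2+t}-R_0\right).$$

Blocks have length at most one, so (7) gives $R_t\ge\beta\sigma_t$. If $J^*=\infty$, we conclude that $R_t=\Theta(\sqrt t)$.

If $J^*<\infty$, the same bound shows that the lineage reaches block $J^*$. By (7), each step meeting block $j$ has $\Delta\le2\epsilon/(\beta(j-1))\le8/(\beta j)$. Thus at least $\beta\eta j/8-1\ge\beta\eta j/16$ steps start in each block $j<J^*$. ∎

## D Proof of Proposition 5.1

*Proof.* We construct an address system with $J^*=\infty$. Take $\tau_j=j^{-1/3}$, with $J$ sufficiently large in terms of $\Lambda$. Since $\epsilon\le2$, condition (A1) holds.

Because $d\ge4$, the space $e^\perp$ contains a copy of $\mathbb R^3$. For $\phi\ge J^{2/3}$, put $\alpha=\pi/3-\phi^{-1/4}$ and define

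$$b=(\cos\alpha,\ \sin\alpha\cos\phi,\ \sin\alpha\sin\phi),\qquad\nu=(-\sin\alpha,\ \cos\alpha\cos\phi,\ \cos\alpha\sin\phi).$$

Parametrize $b$ by arclength $a$, starting at $\phi=J^{2/3}$. For large $J$, we have $\alpha\in(\pi/4,\pi/3)$ and $da/d\phi\in[1/2,1]$. Also $\|b''\|\le2$, since the curvature tends to $2/\sqrt3$ as $\phi\to\infty$.

Condition (A3) follows from $\langle\nu(a_1),\nu(a_2)\rangle\ge-\cos(\alpha_1+\alpha_2)>0$.

For (A2), let $a_1\le T_j$ and $a_2\ge a_1+\tau_j/200$. Then

$$\phi_1\le J^{2/3}+2T_j\le4j^{2/3},\qquad\phi_2-\phi_1\ge j^{-1/3}/200.$$

Direct computation gives

$$-\langle b(a_1),\nu(a_2)\rangle=\sin(\alpha_2-\alpha_1)+\cos\alpha_2\sin\alpha_1\big(1-\cos(\phi_2-\phi_1)\big).$$

Both terms are nonnegative. If $\phi_2-\phi_1\le1$, the second is at least $cj^{-2/3}$. Otherwise $\alpha_2-\alpha_1\ge\frac14(\phi_1+1)^{-5/4}$, and the first is at least $cj^{-5/6}$. For large $J$, either bound exceeds $2\Lambda/j\ge\Lambda\epsilon/j$ for all $j\ge J$.

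Finally, $f_0\in e^\perp$, because it is equidistant from $\pm e$. Rotate the system within $e^\perp$ so that $b(0)=f_0/R_0$. With $C_\kappa\ge J$, Lemma C.2 completes the proof. ∎

## E Proof of Proposition 5.2

*Proof.* Let $b$ traverse the unit circle of $e^\perp$ from $f_0/R_0$, and let $\nu=b'$. Set

$$J=\lfloor R_0\rfloor,\qquad\mu=\frac1{800\Lambda\epsilon},\qquad J^*=\lceil J\exp\mu\rceil,\qquad\tau_j=\frac{400\Lambda\epsilon}{j}.$$

For $C_\kappa$ large enough, (A1) holds and

$$T_{J^*}\le400\Lambda\epsilon\,(\mu+2/J)\le1.$$

All addresses therefore lie in an arc of length one, which gives (A3). If $a_2-a_1\ge\tau_j/200$, then

$$|\langle b(a_1),\nu(a_2)\rangle|=\sin(a_2-a_1)\ge\tau_j/400=\Lambda\epsilon/j,$$

which gives (A2). By Lemma C.2,

$$N\ge c_\kappa\sum_{j=J}^{J^*-1}j\ge\frac{c_\kappa}{2}J^2(\exp\mu-1)\exp\mu.$$

Here $\exp\mu-1\ge\mu\ge1/(1600\Lambda)$ and $J^2\ge q/2$. Undoing the normalization $\rho=1$ gives the stated bound. ∎

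## F Proof of Corollary 5.3

*Proof.* Let $P_1=1$ and $P_{t+1}=\delta2^{-t}P_t$. Assign probability $P_t-P_{t+1}$ to task $t$ of Proposition 5.1. Almost surely, every task is eventually drawn.

The first draw with index at least $t$ has index exactly $t$ with probability $1-\delta2^{-t}$. By a union bound, the tasks first appear in their original order with probability at least $1-\delta$. On this event, a repeated task never triggers, because its own expert fits it exactly. The pool therefore grows as in Proposition 5.1. ∎
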